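# Quickest Change Detection in the Planar Ising Model from Few Nodes: When Long-Range Correlation Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest detection of a change in one edge of the square-lattice Ising model is studied when only a fraction of order $\rho$ of the nodes can be monitored. Lin used correlation propagation to select such nodes on forests, and speculated that long-range correlation would make detection easier. We determine, up to constant factors, the optimal delay over all node sets and stopping rules, whenever the correlation length is at least the mean spacing of the monitored nodes.

Let $\alpha$ be the required average run length to false alarm. At the critical point $\beta_c$, the optimal delay has order $\rho^{-8/7}\log\alpha/\log(1/\rho)$. At any other fixed temperature it is exponential in $\rho^{-1/2}$, even in the ordered phase, where correlations do not decay. The best temperature is not the critical one: the smallest delay has order $\rho^{-9/8}\log\alpha$, and it occurs when $\beta-\beta_c$ is positive and of order $\sqrt\rho$. An explicit CuSum procedure attains the polynomial rates. If the monitored nodes may move, correlation improves the delay by at most a constant factor.

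**Keywords:** Quickest change detection, Ising models, node selection, critical exponents

# Chapter 1 Introduction

A large network can rarely be observed at every node. When its nodes are correlated, a local fault changes the law of distant measurements, so a few representative nodes may be enough to detect it. The design question is where to put them and how much delay the saving costs.

Lin [12] studied this question for Ising models on forests, where correlations multiply along paths. That thesis ends by speculating that long-range correlation should help, and by asking what active sampling can gain. We answer both questions on the square lattice. There the temperature tunes correlations from exponential decay, through polynomial decay, to no decay.

Earlier limits on testing Ising models assume that all nodes are observed, both for structural changes [8] and for external fields [2]. Simulations of fully observed networks have found coupling estimates to be most accurate near the transition [17]. The closest result under partial observation is due to Galicza and Pete [7]. They reconstruct the critical magnetization of an $n\times n$ box from a sublattice of spacing $o(n^{7/8})$. Their length scale appears below, but our target is a single edge at an unknown location, and our converse must cover every arrangement of the nodes.

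1. In Chapter 3 the monitored nodes are fixed. We give a procedure and a matching converse, uniformly in the temperature and the node budget.
2. In Chapter 4 the monitored nodes move, either independently of the data or adaptively. We find the optimal order of the delay in both cases.

## 1.1 Contribution

The main result is Theorem 3.1.1. For small $\rho$, it and Theorem 4.3.1 give the following optimal delays as $\alpha\to\infty$.

| Monitored nodes | Inverse temperature | Order of the optimal delay |
|---|---|---|
| Fixed | fixed $\beta\ne\beta_c$ | $e^{\Theta(\rho^{-1/2})}\log\alpha$ |
| Fixed | $\beta=\beta_c$ | $\rho^{-8/7}\log\alpha/\log(1/\rho)$ |
| Fixed | $\beta-\beta_c\asymp\sqrt\rho$ (best) | $\rho^{-9/8}\log\alpha$ |
| Redrawn at random | any $\beta$ | $\rho^{-1}\log\alpha$ |
| Adaptive | any $\beta$ | $\rho^{-1}+\log\alpha$ |

A changed edge alters the strength of the magnetization around it. To read this signal, a detector needs nodes within a correlation length of the edge, and it needs the sign of the surrounding magnetization. Slightly inside the ordered phase both are available, because distant nodes reveal the sign.

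There are two main technical steps. One is a sharp lower bound on a three-point correlation near criticality. The other is a converse that reveals the monitored spins in two different orders, which handles arbitrarily clustered node sets.

# Chapter 2 Backgrounds

## 2.1 Quickest Change Detection (QCD)

Observations are independent. They have law $P$ before an unknown time $\nu$ and law $P_e$ from then on, where $e$ is an unknown element of a finite set $\mathcal E$. For a stopping rule $T$, put
$$\mathbf{WADD}(T)=\max_{e}\sup_\nu\operatorname{ess\,sup}\mathbb E_{\nu,e}[(T-\nu)^+\mid\text{data before }\nu].$$
The mean of $T$ when no change occurs is $\mathbf{ARL2FA}(T)$. Logarithms are natural.

**Theorem 2.1.1** (Lorden [13, 14]).

(a) Rules with $\mathbf{ARL2FA}\ge\alpha$ have $\mathbf{WADD}\ge(1+o(1))\log\alpha/\min_eD(P_e\|P)$ as $\alpha\to\infty$.

(b) Suppose $P(\tau<\infty)\le1/\alpha$. Start a copy of $\tau$ at every time, and let $T$ be the first time that a copy stops. Then $\mathbf{ARL2FA}(T)\ge\alpha$ and $\mathbf{WADD}(T)\le\max_e\mathbb E_e\tau$.

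(c) A random walk with increments $W$ of positive mean first exceeds $h\ge0$ after at most $h/\mathbb EW+\mathbb EW^2/(\mathbb EW)^2$ steps on average.

Applying (b) to one likelihood ratio test for each $e$ shows that the bound in (a) is attained.

## 2.2 The Planar Ising Model

Let $P$ be the zero-field Ising measure on $\mathbb Z^2$ with all weights equal to $\beta$, obtained as the limit of boxes with free boundary. It is invariant under $\sigma\mapsto-\sigma$. Put
$$\beta_c=\tfrac12\log(1+\sqrt2),\qquad \xi=|\beta-\beta_c|^{-1}\in(0,\infty].$$
Fix $K\ge3$ and assume $\beta\in[1/K,K]$. The constants $c,C$, and those in $\lesssim,\gtrsim,\asymp$, depend only on $K$. The correlation length is comparable to $\xi$ [15].

We use the maximum norm. The box of radius $t$ around $z$ is $B(z,t)$, and $B(t)=B(0,t)$. Radii are rounded down. The boundary $\partial B$ is the outermost layer of $B$, and the remaining vertices form its interior. For an edge $e=uv$, write $\sigma_e=\sigma_u\sigma_v$.

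We write $w(s)=e^{-cs/\xi}$, where $c$ may decrease from one occurrence to the next. Thus $w$ absorbs fixed powers of $1+s/\xi$ and fixed rescalings of $s$. Set $M=10^4$. A radius $R$ is *admissible* if $\beta\le\beta_c$ or $R\le M\xi$.

Let $\phi$ be the FK-Ising measure with $p=1-e^{-2\beta}$ and edge variables $\omega_e$. Its free and wired versions on $B(R)$ are $\phi_R^0$ and $\phi_R^1$. We use the FKG inequality, the domain Markov property, monotonicity in boundary conditions, and finite energy [9].

**Fact 2.2.1** (Edwards–Sokal coupling and Griffiths inequalities [6, 9]). There is a coupling in which $\mathbb E[\sigma_x\sigma_y\mid\omega]=\mathbf 1\{x\leftrightarrow y\}$. Given $\sigma$, edges with equal endpoint spins are independently open with probability $p$, and all others are closed.

In a zero-field ferromagnet, the mean of a product of spins increases with the weights. If some other spins are fixed, that mean is largest when they are all $+1$.

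**Fact 2.2.2** (Ding, Song and Sun [3, Corollary 1.3]). In a finite ferromagnet with arbitrary external fields, $\operatorname{Cov}(\sigma_x,\sigma_y)$ is at most its value in zero field.

**Fact 2.2.3** (Newman [16]). If $U=\sum a_x\sigma_x$ is a finite sum with $a_x\ge0$, then $\mathbb Ee^{tU}\le e^{t^2\mathbb EU^2/2}$ for all real $t$.

Let $\pi(t,R)$ be the probability of an open crossing from $\partial B(t)$ to $\partial B(R)$ when each of these two boundaries is wired separately. For an edge $e$ at the origin, put $\Delta(R)=\phi^1_R(\omega_e)-\phi^0_R(\omega_e)$.

**Fact 2.2.4** (Near-critical estimates).

(a) For integers $t\ge0$ and $R\ge2t+1$, we have $\pi(t,R)\lesssim((t+1)/\min\{R,\xi\})^{1/8}$. If $R$ is admissible, then also
$$\pi(t,R)\lesssim((t+1)/R)^{1/8}w(R),\qquad \pi(t,R)\le1-c.$$

(b) Let $\delta>0$, $1\le t\le M\xi$ and $t+\lfloor\delta t\rfloor\le t'\le2t$. Whatever the states of the edges outside the annulus $\{t\le|v|\le t'\}$, it contains an open circuit around the origin with probability at least $c(\delta)$. If $t'>t$, the same bound holds for the absence of an open crossing. Whatever the states outside $B(t')$, each $x\in B(t/2)$ is connected to $\partial B(t)$ with probability at least $c(\delta)t^{-1/8}$.

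(c) For $x\ne y$, we have $\mathbb E\sigma_x\sigma_y\lesssim\min\{|x-y|,\xi\}^{-1/4}$. The reverse bound holds if $\beta\ge\beta_c$ or $|x-y|\le M\xi$.

(d) For $1\le R\le M\xi$, we have $\Delta(R)\asymp1/R$. If also $1\le t\le R/4$, then $\phi^1_R(O)\le(1+Ct/R)\phi(O)$ for every event $O$ in $B(t)$.

At $\beta_c$, the crossing and one-arm estimates are from [4], and $\Delta(R)\asymp1/R$ is from [10]. Duminil-Copin and Manolescu [5, Theorems 1.3, 1.4, 1.6 and Section 2] extend them up to the characteristic length. They also prove the mixing bound in (d) and exponential decay beyond that length. The factor $M$ is accommodated by decreasing the small constant in their definition of the length.

# Chapter 3 QCD with Fixed Representatives

## 3.1 Problem Setting

Let $\mathcal E$ be the set of edges with an endpoint in $B(n)$. Fix a known $\theta$ with $1/K\le|\theta|\le K$.

1. Before the change, configurations are drawn independently from $P$.
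2. After the change, one unknown edge $e\in\mathcal E$ has weight $\beta+\theta$. The choice $\theta=-\beta$ deletes the edge.
3. The detector sees only $\sigma_S$, for a set $S\subset\mathbb Z^2$ of at most $k$ representatives chosen in advance.

We assume $\max\{10^4,n^{1/4}\}\le k\le n^2$. By Theorem 2.1.1, the best first-order coefficient of $\log\alpha$ in the delay is $1/I^*$, where
$$I^*=\sup_{|S|\le k}\ \min_{e\in\mathcal E}D(P_e^S\|P^S)$$
and the superscript denotes the marginal on $S$. Define
$$\rho=k/n^2,\qquad r=\rho^{-1/2},\qquad \ell=r^{8/7},\qquad L=\min\{\xi,\ell\}.$$
The assumption on $k$ gives $1\le r\le\ell\le n$. Finally, put
$$q=\begin{cases}r^{-2}L^{3/2},&\beta\le\beta_c,\\ L^{-1/4},&\beta>\beta_c,\end{cases}\qquad \Lambda=r^{-2}\log(2+L/r),\qquad \Phi=q\Lambda .$$

**Theorem 3.1.1.** Uniformly in $n,k,\beta$ and $\theta$:

(a) $I^*\lesssim\Phi\,e^{-cr/\xi}$.

(b) If $\xi\ge r$, then $I^*\asymp\Phi$. Moreover, for every $\alpha\ge2$, the procedure of Section 3.2 satisfies
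$$\mathbf{ARL2FA}(T)\ge\alpha,\qquad \mathbf{WADD}(T)\lesssim\frac{\log(\alpha n^2)}{\Phi}.$$

(c) $I^*\ge e^{-Cr}$.

We begin with a reduction. Put $\varepsilon=\sigma_e-\mathbb E\sigma_e$. Then $dP_e/dP=1+\lambda\varepsilon$, where $\lambda=\sinh\theta/\mathbb Ee^{\theta\sigma_e}$ and $|\lambda|\asymp1$. The likelihood ratio on $S$ is $1+\lambda\mathbb E[\varepsilon\mid\sigma_S]$, and it lies in $[e^{-2K},e^{2K}]$. Therefore
$$D(P_e^S\|P^S)\asymp D(P^S\|P_e^S)\asymp J_e(S):=\operatorname{Var}\big(\mathbb E[\varepsilon\mid\sigma_S]\big).\tag{3.1}$$

## 3.2 Proposed Algorithm

Assume $\xi\ge r$. Let $L'=L$ if $\beta\le\beta_c$, and $L'=rL^{1/8}$ otherwise. With $N=(L'/r)^2$, we have
$$r\le L\le L'\le\ell,\qquad N\le L^{1/4},\qquad q=NL^{-1/2}.\tag{3.2}$$
Put $m=\lceil100r\rceil$, $g=\lceil L/m\rceil$ and $g'=\lceil L'/m\rceil$. The representatives form the grid
$$S=m\mathbb Z^2\cap B(n+22mg').$$
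Each side has at most $2n/m+44g'+1\le0.46\sqrt k+45\le\sqrt k$ points, so $|S|\le k$.

For each $e\in\mathcal E$, choose an endpoint $z\in B(n)$ and set
$$U_e=\sum_{\substack{x\in S\\ m\le|x-z|\le2mg}}\frac{\sigma_x}{|x-z|},\qquad V_e=\sum_{\substack{y\in S\\ 20mg'\le|y-z|\le22mg'}}\sigma_y,\qquad Z_e=\frac{U_eV_e}{\sqrt{\Lambda N}}.$$
Here $U_e$ measures the magnetization near $e$, and $V_e$ supplies a reference sign. Let
$$W_e=\mu(Z_e-\mathbb EZ_e)-C_1\mu^2,\qquad \mu=c_1\operatorname{sgn}(\theta)\sqrt\Phi,$$
with constants chosen in Section 3.4. The stopping rule is
$$T=\inf\Big\{t:\ \max_{e\in\mathcal E}\max_{1\le j\le t}\sum_{i=j}^tW_e^{(i)}>\log(\alpha|\mathcal E|)\Big\}.$$
It has the usual CuSum recursion. It needs only two-point correlations, and no marginal likelihood has to be computed.

## 3.3 Important Property

**Proposition 3.3.1.** Let $e$ be an edge at the origin. If $1\le|x|\le M\xi/16$ and $|y|>8|x|$, then
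$$\operatorname{Cov}(\sigma_e,\sigma_x\sigma_y)\gtrsim|x|^{-1}\,\mathbb E\sigma_x\sigma_y .$$

*Proof.* Put $s=|x|$ and $A=\{x\leftrightarrow y\}$. Fact 2.2.1 gives
$$\operatorname{Cov}(\sigma_e,\sigma_x\sigma_y)=(2/p)\operatorname{Cov}_\phi(\omega_e,\mathbf 1_A).\tag{3.3}$$
We work in a large free box and let it grow at the end. Let $F_t=\{y\leftrightarrow B(t)\}$ and $\eta=\phi(F_{4s})$. The events $F_t$ increase with $t$, and $F_t$ is determined by the edges outside $B(t)$.

*Step 1: connection to a box.* We claim that
$$\operatorname{Cov}(\omega_e,\mathbf 1_{F_t})\ge c_0\eta/s\qquad(2s\le t\le3s).\tag{3.4}$$
An open circuit exists in $\{8s<|v|\le16s\}$ with probability at least $c$. Given this event, the mean of $\omega_e$ is at least $\phi^1_{16s}(\omega_e)$. Given its complement, the mean is at least $\phi^0_{8s}(\omega_e)$. Hence
$$\phi(\omega_e)-\phi^0_{8s}(\omega_e)\ge c\Delta(16s)\gtrsim1/s.$$

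The covariance in (3.4) equals $\mathbb E[(\phi(\omega_e)-\omega_e)\mathbf 1_{F_t^c}]$. On $F_t^c$, condition on the cluster of $y$. The measure on its complement is free, so the conditional mean of $\omega_e$ is at most $\phi(\omega_e)$. It is at most $\phi^0_{8s}(\omega_e)$ if the cluster contains a circuit around the origin in $B(8s)$.

By FKG, with probability at least $c\eta$, both $F_{4s}$ and an open circuit in $\{5s\le|v|\le8s\}$ occur. That circuit then belongs to the cluster of $y$. Conditionally on this, there is no open crossing of $\{3s\le|v|\le4s\}$ with probability at least $c$, and in that case $F_t$ fails. This proves (3.4).

*Step 2: connection to a point.* Let $b$ be a large integer, fixed below. Consider the radii $2s+2i\lfloor s/(2b)\rfloor$ for $0\le i\le b$. Two consecutive ones, $t\le t'$, satisfy
$$\phi(F_{t'}\setminus F_t)\le\eta/b .$$
Let $\mathcal G$ be generated by the edges outside $B(t')$, and put
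$$X=\phi(\omega_e\mid\mathcal G)-\phi(\omega_e),\qquad Y=\phi(A\mid\mathcal G).$$
Both are increasing functions. Also $|X|\le\Delta(t')\le C/s$, and $Y=0$ outside $F_{t'}$. By conditional FKG,
$$\operatorname{Cov}(\omega_e,\mathbf 1_A)\ge\operatorname{Cov}(X,Y)=\int_0^\infty\mathbb E[X\mathbf 1_{\{Y>a\}}]\,da.\tag{3.5}$$
Every integrand is nonnegative, again by FKG.

Let $t''=(t+t')/2$. Three events together imply $A$: the event $F_t$, an open circuit in $\{t\le|v|\le t''\}$, and a connection from $x$ to $\partial B(t'')$. FKG and Fact 2.2.4(b) give
$$Y\ge c(b)s^{-1/8}\phi(F_t\mid\mathcal G).$$
For $0<a\le c(b)s^{-1/8}/b$, we thus have $\phi(F_t\mid\mathcal G)\le1/b$ on $\{Y\le a\}$. It follows that $\phi(F_{t'}\cap\{Y\le a\})\le2\eta/b$. By (3.4),
$$\mathbb E[X\mathbf 1_{\{Y>a\}}]\ge\mathbb E[X\mathbf 1_{F_{t'}}]-\frac{2C\eta}{bs}\ge\frac{c_0\eta}{2s}$$
once $b\ge4C/c_0$. So (3.5) is at least a constant times $s^{-9/8}\eta$.

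Finally, $A$ requires both $F_{4s}$ and $x\leftrightarrow\partial B(x,s)$. Hence $\phi(A)\le\pi(0,s)\eta\lesssim s^{-1/8}\eta$, which completes the proof. $\square$

## 3.4 Performance of Proposed Algorithm

*Proof of Theorem 3.1.1(b), given (a).* Consider any set of $O(N)$ grid points. By Fact 2.2.4(c) and (3.2), every row of its covariance matrix sums to at most
$$C(1+r^{-2}L^{7/4}+NL^{-1/4})\lesssim1 .$$
The matrix therefore has bounded operator norm. Both $U_e$ and $V_e$ use $O(N)$ points. The squares of their coefficients have sums of order $\Lambda$ and $N$ respectively. Hence $\mathbb EU_e^2\lesssim\Lambda$ and $\mathbb EV_e^2\lesssim N$.

By Fact 2.2.3, $Z_e$ is a product of two sub-Gaussian variables with bounded parameters. Thus $\mathbb Ee^{c|Z_e|}\le C$, and we can choose $C_1$ so that
$$\log\mathbb Ee^{u(Z_e-\mathbb EZ_e)}\le C_1u^2\qquad(|u|\le c).\tag{3.6}$$

Every pair $x,y$ in the product $U_eV_e$ satisfies the hypotheses of Proposition 3.3.1, centred at $z$. It also has $\mathbb E\sigma_x\sigma_y\gtrsim L^{-1/4}$, by Fact 2.2.4(c). Therefore
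$$\operatorname{Cov}(\varepsilon,Z_e)\gtrsim\frac{\Lambda NL^{-1/4}}{\sqrt{\Lambda N}}=\sqrt\Phi .\tag{3.7}$$
Cauchy–Schwarz gives $J_e(S)\gtrsim\Phi$. So $I^*\gtrsim\Phi$, and also $\Phi\lesssim1$.

*Proof for WADD.* For small $c_1$, (3.7) gives
$$\mathbb E_eW_e=\mu\lambda\operatorname{Cov}(\varepsilon,Z_e)-C_1\mu^2\gtrsim\Phi.$$
Since $dP_e/dP$ is bounded, $\mathbb E_eW_e^2\lesssim\Phi$. Parts (b) and (c) of Theorem 2.1.1 give the delay bound.

*Proof for ARL2FA.* For small $c_1$, (3.6) gives $\mathbb Ee^{W_e}\le1$. By the maximal inequality, the walk for a given edge ever exceeds $\log(\alpha|\mathcal E|)$ with probability at most $1/(\alpha|\mathcal E|)$. Sum over edges and apply Theorem 2.1.1(b). $\square$

*Proof of Theorem 3.1.1(c).* Use the same grid with $g'=1$. Each $e$ lies on a self-avoiding path of length $O(r)$ between two representatives $x,y$. With probability at least $e^{-Cr}$, the other edges of the path are open and all remaining edges touching it are closed. On this event, $\mathbf 1\{x\leftrightarrow y\}=\omega_e$.

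Conditioning on all edges except $e$ and using FKG gives $\operatorname{Cov}(\omega_e,\mathbf 1\{x\leftrightarrow y\})\ge e^{-Cr}$. Now apply (3.3), Cauchy–Schwarz and (3.1). $\square$

## 3.5 Converse for Every Choice of Representatives

A *pinning* is the measure $P$ conditioned on the values of finitely many spins. Write $\operatorname{osc}f=\max f-\min f$. We use two lemmas, proved in Section 3.7.

**Lemma 3.5.1.** Let $Q$ be a pinning and $0\le t<R$. Consider the laws of $\sigma_{B(t)}$ under $Q$, given two configurations off the interior of $B(R)$. With $\pi=\pi(t,R)$, their likelihood ratio is at most $((1+\pi)/(1-\pi))^4$. Their total variation distance is at most $8\pi$.

We claim no novelty for this lemma. Critical spin mixing without pinned sites appears in [19], and a comparison allowing pinned sites appears in [18].

**Lemma 3.5.2.** Let $e$ be at the origin and $s\ge1$. Let $u_s$ be the conditional mean of $\varepsilon$ given the spins off the interior of $B(s)$.

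(a) If $s$ is admissible, then $\|u_s\|_\infty\lesssim s^{-1}w(s)$.

(b) For every $s$, we have $\mathbb Eu_s^2\lesssim s^{-2}w(s)$.

(c) If $s=|x|$ is admissible and $1\le d\le s/24$, then $\|\mathbb E[\varepsilon\mid\sigma_{B(x,d)}]\|_\infty\lesssim ds^{-2}w(s)$.

We also use the following operation, called *screening*. Under a pinning, functions in disjoint boxes are independent given the spins off the interiors of the boxes. In a covariance or a centred third moment, each function can therefore be replaced by its conditional mean. By Lemma 3.5.1, a spin screened at an admissible radius $R\ge1$ has oscillation at most $CR^{-1/8}w(R)$. If $B(R)$ contains no pinned site, screening replaces $\varepsilon$ by $u_R$.

*Proof of Theorem 3.1.1(a).* The bound is trivial for bounded $r$, so assume $r\ge10^4$. Fix $S$ with $|S|\le k$.

*Step 1: a poorly covered edge.* Call $z\in B(n)$ crowded if $|S\cap B(z,t)|>49t^2/r^2$ for some integer $t\ge1$. Choose one such box for each crowded vertex. Selecting greedily by radius gives disjoint boxes, of radii $t_i$, whose triples cover all crowded vertices. The number of crowded vertices is at most
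$$\sum_i(6t_i+1)^2\le49\sum_it_i^2\le r^2k=n^2<|B(n)|.$$
Move an uncrowded vertex to the origin, and let $e$ be an edge at it. Then
$$|S\cap B(t)|\le49t^2/r^2\quad(t\ge1).\tag{3.8}$$
In particular, every $x\in S$ has $|x|\ge r/7$.

*Step 2: revealing towards the edge.* Order $S$ by decreasing distance from the origin. Let $S_x$ be the set of representatives preceding $x$, and put $\gamma_x=\operatorname{Cov}(\varepsilon,\sigma_x\mid\sigma_{S_x})$.

For a pinning $Q$ and an unpinned site $y$, write $\bar\sigma_y=\sigma_y-\mathbb E_Q\sigma_y$. Since $\sigma_y$ takes two values,
$$\mathbb E_Q[f\mid\sigma_y]=\mathbb E_Qf+\frac{\operatorname{Cov}_Q(f,\sigma_y)}{\operatorname{Var}_Q\sigma_y}\,\bar\sigma_y .\tag{3.9}$$
The denominator is at least $c$, by finite energy. Orthogonality of martingale increments now gives
$$J_e(S)\lesssim\sum_{x\in S}\mathbb E\gamma_x^2.\tag{3.10}$$

Put $s=|x|$. No site of $S_x$ is closer to the origin than $x$. Screen $\varepsilon$ at radius $s/4$ and $\sigma_x$ at radius $s/2$. Lemma 3.5.1, Lemma 3.5.2(b) and Fact 2.2.4(a) give
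$$\mathbb E\gamma_x^2\lesssim\pi(0,s/2)^2\,\mathbb Eu_{s/4}^2\lesssim s^{-9/4}w(s).\tag{3.11}$$
This holds for every $S$, every $\beta$ and every $s\ge8$.

Let $R_0=\ell$ if $\beta\le\beta_c$, and $R_0=L$ otherwise. All radii up to $17R_0$ are admissible. Since $\ell^{-1/4}=r^{-2}\ell^{3/2}$, in both cases
$$R_0^{-1/4}w(R_0)\lesssim q,\qquad r^{-2}L^{3/2}\le q.\tag{3.12}$$
In Steps 3 to 5 we prove the sharper estimate
$$\mathbb E\gamma_x^2\lesssim q\,s^{-2}w(s)\qquad(s=|x|\le R_0).\tag{3.13}$$

*Step 3: revealing away from a representative.* Fix such an $x$. List $S_x\cap B(x,16R_0)$ as $y_1,\dots,y_h$, by increasing distance from $x$. Put
$$\Gamma_j=\operatorname{Cov}(\varepsilon,\sigma_x\mid\sigma_{y_1},\dots,\sigma_{y_j}).$$
Spin-flip symmetry gives $\Gamma_0=0$.

Let $Q$ pin $y_1,\dots,y_{j-1}$, and let $y=y_j$. With bars denoting centring under $Q$, define
$$\kappa_j=\mathbb E_Q[\bar\varepsilon\,\bar\sigma_x\bar\sigma_y],\qquad b_j=\operatorname{Cov}_Q(\varepsilon,\sigma_y)\operatorname{Cov}_Q(\sigma_x,\sigma_y).$$
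Applying (3.9) to $\bar\varepsilon\bar\sigma_x$, $\bar\varepsilon$ and $\bar\sigma_x$ yields
$$\Gamma_j-\Gamma_{j-1}=\kappa_j\frac{\bar\sigma_y}{\operatorname{Var}_Q\sigma_y}-b_j\frac{\bar\sigma_y^2}{(\operatorname{Var}_Q\sigma_y)^2}.$$
The first terms are martingale differences. Hence
$$\mathbb E\Gamma_h^2\lesssim\sum_j\|\kappa_j\|_\infty^2+\Big(\sum_j\|b_j\|_\infty\Big)^2.\tag{3.14}$$

*Step 4: bounding the increments.* We claim that, for all pinned values,
$$|\kappa_j|\lesssim s^{-1}w(s)\,|y|^{-1/4}w(|y|),\qquad |b_j|\lesssim s^{-7/8}w(s)\,|y|^{-1/2}w(|y|).\tag{3.15}$$
Put $d=|x-y|$. We have $|y|\ge s$, and all pinned sites lie in $B(x,d)\cap\{|v|\ge s\}$.

*Case $d\le s/64$.* The box $B(x,2d)$ contains $x$, $y$ and all pinned sites. We may therefore replace $\varepsilon$ by $\mathbb E[\varepsilon\mid\sigma_{B(x,2d)}]$. This function depends only on the boundary spins of that box. By Lemma 3.5.2(c), it is $O(ds^{-2}w(s))$.

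Screen $\sigma_x$ and $\sigma_y$ at radius $d/3$, leaving them unchanged if $d<3$. Each then has oscillation $O(d^{-1/8})$. Thus
$$|\kappa_j|\lesssim d^{3/4}s^{-2}w(s),\qquad |b_j|\lesssim d^{5/8}s^{-2}w(s).$$
These bounds imply (3.15), because $d\le s\asymp|y|$.

*Case $d>s/64$ and $|y|\le16s$.* Screen all three variables at radius $s/200$. Their oscillations are $O(s^{-1}w(s))$, $O(s^{-1/8})$ and $O(s^{-1/8})$. So $|\kappa_j|\lesssim s^{-5/4}w(s)$ and $|b_j|\lesssim s^{-11/8}w(s)$, as required.

*Case $|y|>16s$.* Screen $\varepsilon$ and $\sigma_x$ at radius $s/4$, and screen $\sigma_y$ at radius $|y|/4$. The first two functions now depend only on $B(2s)$. For any function $f$ of the spins in that box, Lemma 3.5.1 gives
$$|\operatorname{Cov}_Q(f,\sigma_y)|\lesssim\pi(2s,|y|/2)\,|y|^{-1/8}\operatorname{osc}f\lesssim s^{1/8}|y|^{-1/4}w(|y|)\operatorname{osc}f.$$
Apply this to the two screened functions and to the product of their centred versions. Their oscillations are $O(s^{-1}w(s))$, $O(s^{-1/8})$ and $O(s^{-9/8}w(s))$. This proves (3.15).

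*Step 5: summing the increments.* Split $S$ into dyadic annuli. By (3.8),
$$\Sigma:=\sum_{y\in S\cap B(17R_0)}|y|^{-1/2}w(|y|)\lesssim r^{-2}L^{3/2}.$$
Thus $\Sigma\lesssim q$ and $s^{1/4}\Sigma\lesssim r^{-2}\ell^{7/4}=1$. Equations (3.14) and (3.15) give
$$\mathbb E\Gamma_h^2\lesssim s^{-2}w(s)\,(\Sigma+s^{1/4}\Sigma^2)\lesssim q\,s^{-2}w(s).$$

The remaining sites of $S_x$ lie outside $B(15R_0)$. Revealing them changes the law on $B(2s)$ by at most $8\pi(2s,15R_0)$ in total variation. It does not change the functions obtained by screening $\varepsilon$ and $\sigma_x$ at radius $s/4$. Hence
$$|\gamma_x-\Gamma_h|\lesssim s^{-9/8}w(s)\,(s/R_0)^{1/8}w(R_0).$$
Together with (3.12), this proves (3.13).

*Step 6: conclusion.* In (3.10), use (3.13) for $|x|\le R_0$ and (3.11) for $|x|>R_0$. With $t$ running over powers of two, (3.8) gives
$$J_e(S)\lesssim r^{-2}q\sum_{r/14\le t\le R_0}w(t)+r^{-2}\sum_{t\ge\max\{R_0/2,\,r/14\}}t^{-1/4}w(t).$$
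The first sum is $O(\log(2+L/r)\,w(r))$. The second is $O(q\,w(r))$, by (3.12). So $J_e(S)\lesssim\Phi\,w(r)$, and (3.1) completes the proof. $\square$

## 3.6 Implications

**Corollary 3.6.1.** As $\rho\to0$:

(a) For fixed $\beta\ne\beta_c$, we have $\log(1/I^*)\asymp\rho^{-1/2}$, with constants depending also on $\beta$.

(b) At $\beta_c$, we have $I^*\asymp\rho^{8/7}\log(1/\rho)$.

(c) We have $\sup_{\beta\in[1/K,K]}I^*\asymp\rho^{9/8}$. A sequence of temperatures attaining this order must have $\beta-\beta_c\asymp\sqrt\rho$. The choice $\beta=\beta_c+\sqrt\rho$ attains it.

*Proof.* Part (a) follows from parts (a) and (c) of Theorem 3.1.1. For (b), take $L=\ell$ in part (b) of that theorem.

For (c), first let $\beta\le\beta_c$. Then $\Phi\lesssim r^{-16/7}\log r=o(r^{-9/4})$. Now let $\beta>\beta_c$, and put $\zeta=L/r=\min\{\xi/r,r^{1/7}\}$. Then
$$\Phi e^{-cr/\xi}=r^{-9/4}\,\zeta^{-1/4}\log(2+\zeta)\,e^{-cr/\xi}.$$
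The factor multiplying $r^{-9/4}$ is bounded. It tends to zero if $\xi/r$ tends to zero or to infinity. When $\xi=r$, Theorem 3.1.1(b) gives $I^*\asymp r^{-9/4}$. $\square$

## 3.7 Some Lemmas

*Proof of Lemma 3.5.1.* Treat pinned spins strictly between $B(t)$ and $\partial B(R)$ as external fields. Let $\mathcal Z(a,b)$ be the partition function of this annulus, with configuration $a$ on $B(t)$ and $b$ on $\partial B(R)$. It is log-supermodular, because summing out variables preserves that property [1]. Therefore
$$F(a,b)=\log\frac{\mathcal Z(a,b)\,\mathcal Z(-,-)}{\mathcal Z(a,-)\,\mathcal Z(-,b)}$$
increases in both arguments, and $0\le F\le F(+,+)$.

Contract $B(t)$ to one vertex and $\partial B(R)$ to another. The joint law of these two spins has effective weight $F(+,+)/4$. Add fields at the two vertices to cancel their effective fields. Their covariance becomes $\tanh(F(+,+)/4)$. By Facts 2.2.1 and 2.2.2, it is at most $\pi$.

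The conditional law of $a$ given $b$ is proportional to $f(a)e^{F(a,b)}$, where $f$ does not depend on $b$. So the likelihood ratio is at most $e^{2F(+,+)}\le((1+\pi)/(1-\pi))^4$. The total variation distance is then at most $1-((1-\pi)/(1+\pi))^4\le8\pi$. $\square$

*Proof of Lemma 3.5.2.* We first show that, for every $s\ge1$,
$$\Delta(s)\lesssim s^{-1}w(s).\tag{3.16}$$
By Fact 2.2.4(d), we may assume $s\ge2t+1$, where $t=\lceil\xi\rceil$. By planar duality, we may also assume $\beta<\beta_c$.

Under $\phi^1_s$, given that $B(t)$ is not connected to the boundary, the mean of $\omega_e$ is at most $\phi_s^0(\omega_e)$. Given that it is connected, the mean is at most $\phi^1_t(\omega_e)\le\phi_s^0(\omega_e)+\Delta(t)$. Hence $\Delta(s)\le\Delta(t)\pi(t,s)$, which proves (3.16).

We use two observations. First, a variable of mean zero that is bounded above by $\delta$ has $L^1$ norm at most $2\delta$. Second, let $R\ge2t+1$ be admissible. By Lemma 3.5.1 and Fact 2.2.4(a), the joint law of the spins on $B(t)$ and on $\partial B(R)$ is at most $C$ times the product of its marginals. So if $f$ depends on one of these two sets, then
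$$\|\mathbb E[f\mid\text{spins on the other set}]\|_\infty\lesssim\mathbb E|f|.\tag{3.17}$$

(a) Fact 2.2.1 gives $u_s\le(2/p)\Delta(s)$. Hence $\mathbb E|u_s|\lesssim s^{-1}w(s)$ for every $s$. For admissible $s\ge3$, apply (3.17) to $f=u_t$ with $t=\lfloor(s-1)/2\rfloor$ and $R=s$. Smaller $s$ are trivial.

(b) Only nonadmissible $s$ remain. Since $\|u_s\|_\infty$ is nonincreasing in $s$, part (a) gives $\|u_s\|_\infty\lesssim1/\xi$. Thus $\mathbb Eu_s^2\lesssim\xi^{-1}s^{-1}w(s)\lesssim s^{-2}w(s)$.

(c) For $1\le d\le s/8$, put $v_d=\mathbb E[\varepsilon\mid\sigma_{B(x,d)}]$. Let $H$ be the event that all spins in $B(x,d)$ agree. By Fact 2.2.1 and symmetry, $v_d\le\mathbb E[\varepsilon\mid H]$.

Put $R=\min\{s/2,\xi\}$, and first suppose $4d\le R$. Let
$$\psi=P\big(H\mid\text{spins off the interior of }B(x,R)\big)\big/P(H).$$
The indicator of $H$ is a nonnegative combination of spin products. So $\psi$ is largest under the plus boundary condition.

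Let $O$ be the event that all $j$ edges of $B(x,d)$ are open. In the Edwards–Sokal coupling, the probability of $O$ is $p^j$ times that of $H$. This holds both under $P$ and with plus boundary. Fact 2.2.4(d) therefore gives $\psi\le1+Cd/R$. Since $\mathbb E\psi=1$, we get $\mathbb E|\psi-1|\lesssim d/R$. Consequently,
$$\mathbb E[\varepsilon\mid H]=\mathbb E[u_{s/4}(\psi-1)]\lesssim s^{-1}w(s)\,d/R\lesssim ds^{-2}w(s).$$
If $4d>R$, the same bound follows from $\mathbb E[\varepsilon\mid H]\le\|u_{s/4}\|_\infty$.

Since $\mathbb Ev_d=0$, we conclude that $\mathbb E|v_d|\lesssim ds^{-2}w(s)$. For $d\le s/24$, apply (3.17), centred at $x$, to $f=v_{2d+1}$. This function depends only on $\partial B(x,2d+1)$, and its conditional mean given $\sigma_{B(x,d)}$ is $v_d$. $\square$

# Chapter 4 QCD with Moving Representatives

## 4.1 Problem Setting

We keep the model of Section 3.1, but the detector now reads a set $S_t$ of at most $k$ nodes at time $t$.

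1. Under *random sampling*, the sets are i.i.d. and independent of the data. The designer chooses their law.
2. Under *active sampling*, $S_t$ may depend on all earlier observations.

## 4.2 Proposed Algorithm

For random sampling, read the endpoints of $\lfloor k/2\rfloor$ uniformly chosen edges of $\mathcal E$, and run one CuSum for each edge.

For active sampling, we use a cyclic scan in the spirit of [20]. Divide $\mathcal E$ into $\lfloor k/2\rfloor$ lists of length $O(1/\rho)$, and scan the lists in parallel. At an edge $f$, repeatedly observe $\sigma_f$ and accumulate its log-likelihood ratio of $P_f$ against $P$. Let $D_0\asymp1$ be the mean increment under $P_f$.

Move to the next edge as soon as the sum after $j$ observations is below $jD_0/2$. Raise an alarm if a visit survives $\lceil2h/D_0\rceil$ observations, where $h=\log(4k\alpha)$.

## 4.3 Performance of Algorithm

**Theorem 4.3.1.** For every $\beta\in[1/K,K]$ and every finite $S$,
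$$\sum_{e}J_e(S)\lesssim|S|.\tag{4.1}$$
Under random sampling, the optimal first-order delay has order $\rho^{-1}\log\alpha$. Under active sampling with $\alpha\ge Cn^2$, the optimal delay has order $\rho^{-1}+\log\alpha$.

*Proof.* Equations (3.10) and (3.11) do not use (3.8). For an endpoint $z$ of $e$, they give $J_e(S)\lesssim\sum_{x\in S}(1+|x-z|)^{-9/4}$. This is summable over $z\in\mathbb Z^2$, which proves (4.1).

Under random sampling, the information about $e$ per observation has order $\mathbb EJ_e(S_1)$. By (4.1), it is $O(\rho)$ for some $e\in\mathcal E$. The proposed design reads both endpoints of each edge with probability at least $c\rho$, so it attains this order. It remains to treat active sampling.

*Proof for WADD.* Suppose that $e$ changes. By Lemma 3.5.2(b), $|\operatorname{Cov}(\sigma_e,\sigma_f)|\lesssim1/(1+\operatorname{dist}(e,f))$. So at all but a bounded number of edges, the mean increment under $P_e$ is at most $D_0/4$. Visits to these edges have bounded mean duration, by Hoeffding's inequality.

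Every visit, including one in progress at the change, lasts $O(h)$ steps. A full cycle therefore takes $O(\rho^{-1}+h)$ steps on average. Each new visit to $e$ raises an alarm with probability at least $c$, because its bounded increments have mean $D_0$. Since $h\lesssim\log\alpha$, the delay is $O(\rho^{-1}+\log\alpha)$.

*Proof for ARL2FA.* Without a change, each visit raises an alarm with probability at most $e^{-h}$. At most $k$ visits begin per step. Hence $P(T\le2\alpha)\le1/2$, and $\mathbf{ARL2FA}(T)\ge\alpha$.

*Proof of the converse.* Take any active rule with $\mathbf{ARL2FA}\ge\alpha$, and an integer $1\le t\le\alpha/4$. As in Lai [11], some $\nu$ satisfies
$$P(T<\nu+t\mid T\ge\nu)\le t/\alpha,$$
since otherwise summing over blocks of length $t$ would give $\mathbb ET<\alpha$.

Condition on $T\ge\nu$. By the chain rule and (3.1), the divergence of the no-change law from the law with a change at $(\nu,e)$, over the next $t$ steps, is at most
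$$C\sum_{i=\nu}^{\nu+t-1}\mathbb E[J_e(S_i)\mid T\ge\nu].$$
These expectations are taken under the no-change law, which does not depend on $e$. By (4.1), some $e\in\mathcal E$ has divergence at most $Ct\rho$. For $t=\lfloor c/\rho\rfloor\ge1$, Pinsker's inequality bounds the conditional probability of detection within $t$ steps by $1/2$. So $\mathbf{WADD}\ge t/2$.

Each observation also has likelihood ratio at most $e^{2K}$. The same detection probability is therefore at most $e^{2Kt}t/\alpha$, which is at most $1/2$ for $t=\lfloor c\log\alpha\rfloor$. The two lower bounds together give the claimed order. $\square$

# Chapter 5 Conclusion

## 5.1 Summary

On the square lattice, Lin's speculation holds near the critical point, where correlation reduces the cost of fixed representatives from exponential to polynomial. It fails at every fixed temperature in the ordered phase, although correlations there have infinite range. The best delay occurs just inside the ordered phase, when the correlation length is comparable to the spacing of the representatives.

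Even at that temperature, fixed representatives are slower than random sampling by a factor of order $\rho^{-1/8}$. Once the representatives can move, reading each candidate edge directly is optimal up to a constant.

## 5.2 Future Work

Theorem 3.1.1 assumes $k\ge n^{1/4}$ and known parameters $\beta,\theta$. For $\xi<r$, its bounds do not determine how the exponential rate depends on $\xi$. We expect that rate to be of order $r/\xi$. It would also be useful to know which other ferromagnetic networks satisfy (4.1), since that inequality is what prevents correlation from shortening an active search.

# References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[2] N. Deb, R. Mukherjee, S. Mukherjee, and M. Yuan. Detecting structured signals in Ising models. arXiv:2012.05784.

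[3] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 2023. arXiv:2107.09243.

[4] H. Duminil-Copin, C. Hongler, and P. Nolin. Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Communications on Pure and Applied Mathematics*, 2011.

[5] H. Duminil-Copin and I. Manolescu. Planar random-cluster model: scaling relations. *Forum of Mathematics, Pi*, 2022. arXiv:2011.15090.

[6] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[7] P. Galicza and G. Pete. Sparse reconstruction in spin systems II: Ising and other factor of IID measures. arXiv:2406.09232.

[8] A. Gangrade, B. Nazer, and V. Saligrama. Limits on testing structural changes in Ising models. *Advances in Neural Information Processing Systems*, 2020.

[9] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

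[10] C. Hongler and S. Smirnov. The energy density in the planar Ising model. *Acta Mathematica*, 2013.

[11] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 1998.

[12] J.-W. Lin. *Quickest Change Detection for Structural Changing Ising Model*. Master's thesis, National Taiwan University, 2021.

[13] G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 1970.

[14] G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.

[15] B. M. McCoy and T. T. Wu. *The Two-Dimensional Ising Model*. Harvard University Press, 1973.

[16] C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Communications in Mathematical Physics*, 1975.

[17] V. Ngampruetikorn et al. Inferring couplings in networks across order-disorder phase transitions. arXiv:2106.02349.

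[18] OpenAI. Buffered comparison and stopping-band resolution in critical Ising. Preprint, github.com/openai/math, 2026.

[19] H. Wu. Alternating arm exponents for the critical planar Ising model. *Annals of Probability*, 2018. arXiv:1605.00985.

[20] Q. Xu, Y. Mei, and G. V. Moustakides. Optimum multi-stream sequential change-point detection with sampling control. *IEEE Transactions on Information Theory*, 2021.
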